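# Two dichotomies for quantifier-free definability: finitely generated lattice-based varieties and finite semigroups

Claude

*Autonomous unpublished manuscript*

## Abstract

Campercholi, Tellechea and Ventura proved that deciding whether a relation is quantifier-free definable in a finite algebra is coNP-complete. We show that the problem remains coNP-complete inside the variety generated by any finite algebra with a prime quotient of lattice or semilattice type. For distributive lattices and for semilattices, a target with one tuple suffices. We then prove two dichotomies. Over a finitely generated variety with a lattice reduct, the problem is solvable in quasipolynomial time if the variety is congruence $m$-permutable for some $m$, and is coNP-complete otherwise. Over a pseudovariety of semigroups, it is solvable in quasipolynomial time if the members are all rectangular groups, all inflations of left groups, or all inflations of right groups, and is coNP-complete otherwise. For semigroups we also find polynomial cases, and cases where our bound is optimal under the Exponential Time Hypothesis.

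## 1 Introduction

A formula selects a set of tuples in each structure where it is interpreted. The *definability problem* for a logic starts from the other end: it receives a finite structure and a set of tuples, and asks whether some formula selects exactly that set. Its complexity varies widely with the logic. It is Turing equivalent to graph isomorphism for first-order logic [2], and coNEXPTIME-complete for primitive positive formulas [19]. For quantifier-free formulas over relational structures it is coNP-complete [1].

Campercholi, Tellechea and Ventura [6] considered the quantifier-free problem for algebras, which they call QfDefAlg. They proved that it is coNP-complete [6, Theorem 2], already for one commutative binary operation, and gave two algorithms that are exponential in the arity of the target. Their hard instances are algebras built for the purpose of coding graphs. This leaves open whether the problem is hard for familiar algebras, such as lattices. They also ask for classes of algebras that admit polynomial-time algorithms.

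A small example shows what has to be decided. In the lattice $0<c<1$, the relation $\{(0,c,1)\}$ is defined by the conjunction of $x\wedge y=x$, $y\wedge z=y$, $x\ne y$ and $y\ne z$. The relation $\{(0,1)\}$ has no quantifier-free definition, because the sublattice $\{0,1\}$ can also be embedded with image $\{0,c\}$. In general, a single tuple is definable exactly when the subalgebra it generates has only one embedding into the whole algebra.

We strengthen the completeness theorem of [6] in three ways. Throughout, vocabularies are finite and algebras are given by their tables.

* The problem is coNP-complete in the variety generated by *any* finite algebra with a prime quotient of type **4** or **5**, even for targets with a bounded number of tuples (Theorem 3). This covers semilattices and every nontrivial variety of lattices.
* For every finitely generated variety with a lattice reduct, the problem is quasipolynomial if the variety is $m$-permutable for some $m$, and coNP-complete otherwise (Theorem 4).
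* For every pseudovariety of semigroups, the problem is quasipolynomial or coNP-complete, according to an explicit criterion (Theorem 5). The same theorem supplies polynomial classes. It also shows that, under the Exponential Time Hypothesis (ETH), "quasipolynomial" cannot be replaced by "polynomial" in this dichotomy.

The closest classifications we know of concern isomorphism testing. They are due to Gorazd and Idziak [12] for varieties generated by a two-element algebra, and to Goralčíková, Goralčík and Koubek [11] for semigroup pseudovarieties. Coding graphs in semigroups goes back at least to Booth [3]. Placing a pattern next to a host and taking its symmetric copies as the target is an idea from [1]. Bova, Ganian and Szeider [4] proved that poset embedding is NP-hard in bounded width. We need a different statement, about uniqueness of order-preserving bijections, and prove it directly.

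Section 2 collects notation and quoted results. Section 3 contains the general hardness theorem. Sections 4 and 5 treat lattice-based varieties and semigroups, and Section 6 lists the cases left open.

## 2 Preliminaries

We refer to [5] for universal algebra, [14] for tame congruence theory and [15] for semigroups. A *pseudovariety* is a class of finite algebras closed under subalgebras, homomorphic images and finite products. A finite algebra that satisfies all identities of a finite algebra $\mathbf T$ belongs to the pseudovariety generated by $\mathbf T$. A binary relation on $\mathbf A$ is *compatible* if it is a subuniverse of $\mathbf A^2$. We write $\mathrm{Sg}(\bar a)$ for the subalgebra generated by the entries of $\bar a$.

A relation $R\subseteq A^k$ is *qf-definable* if it is the set of tuples satisfying some quantifier-free formula without parameters. For a fixed class $\mathcal K$ of algebras in a finite vocabulary, we study the following problem.

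> **QfDefAlg[$\mathcal K$]**
>
> *Input:* The tables of a finite algebra $\mathbf A\in\mathcal K$ and the list of tuples of a relation $R\subseteq A^k$.
>
> *Question:* Does $R$ have a quantifier-free definition in $\mathbf A$?

Membership in $\mathcal K$ is a promise. The unrestricted problem is in coNP [6], so to prove coNP-completeness we only need a polynomial-time many-one reduction whose output algebras lie in $\mathcal K$. In running times, $n=|A|$ and $\ell$ is the length of the input.

We use the semantic characterization of definability in this form.

**Theorem 1** ([7, Theorem 3.1]). *A relation $R$ on a finite algebra $\mathbf A$ is qf-definable if and only if $h(\bar a)\in R$ for every $\bar a\in R$ and every embedding $h:\mathrm{Sg}(\bar a)\to\mathbf A$.*

A variety is *$m$-permutable* if any two congruences of a member satisfy $\alpha\circ\beta\circ\alpha\circ\cdots=\beta\circ\alpha\circ\beta\circ\cdots$, with $m$ factors on each side. A *prime quotient* of a finite algebra is a covering pair of congruences. Tame congruence theory assigns it one of five types, of which **4** is the lattice type and **5** the semilattice type.

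**Theorem 2.**

1. ([14, Theorems 9.6 and 9.14]) *Let $\mathcal V$ be a locally finite variety satisfying a nontrivial idempotent Maltsev condition. If $\mathcal V$ is not $m$-permutable for any $m$, then some finite member has a prime quotient of type **4** or **5**.*
2. ([13]) *If $\rho$ is a reflexive compatible relation on a member of an $m$-permutable variety, then $\rho^{-1}$ is contained in the transitive closure of $\rho$.*

The next lemma contains everything else we need from tame congruence theory.

**Lemma 1.** *A finite algebra with a prime quotient of type **4** or **5** has a subdirectly irreducible quotient $\mathbf S$, with monolith $\mu$, which has distinct elements $0,1$ and*

1. *a unary polynomial $e$ with $e\circ e=e$ and $e(S)\cap 0/\mu=\{0,1\}$;*
2. *a binary polynomial $\sqcap$ that restricts to the minimum operation on $\{0,1\}$;*
3. *a compatible partial order $\le$ with $0<1$.*

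*Proof.* Let $\alpha\prec\beta$ be the prime quotient. Factor by a congruence maximal among those containing $\alpha$ but not $\beta$. The quotient $\mathbf S$ is subdirectly irreducible, and its monolith has the type of $\alpha\prec\beta$ [14, Corollary 5.3 and Lemma 6.2].

A minimal set for the monolith is the range of an idempotent polynomial $e$ [14, Theorem 2.8]. It has a unique trace, which has two elements and carries a polynomial semilattice operation [14, Lemma 4.15]. This gives (1) and (2).

By [14, Theorem 5.26], $\mathbf S$ has a compatible partial order whose connected components are the $\mu$-classes. Take $x<y$. By [14, Theorem 2.8], some polynomial maps $x,y$ to distinct elements of $e(S)$. These are $\mu$-related, so they are $0$ and $1$. Polynomials preserve the order, hence $0$ and $1$ are comparable. Reverse the order if necessary. ∎

## 3 QfDefAlg is coNP-complete in the presence of type 4 or 5

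Our instances will be algebras of order-preserving maps from a poset into $\mathbf S$. These have polynomial size when the poset has bounded width, so we begin with a hard problem about such posets.

**Lemma 2.** *Consider pairs of posets $P,Q$ on a common finite set $X$ such that*

1. *$\le_P$ is contained in $\le_Q$;*
2. *$P$ is connected, and is given with a partition into $15$ chains;*
3. *there is no order-reversing bijection $P\to Q$.*

*It is coNP-hard to decide whether the identity is the only order-preserving bijection $P\to Q$.*

*Proof.* Given a 3-CNF formula, add a variable $z$ and a variable $y_c$ for each clause $c=l_1\vee l_2\vee l_3$. Impose the constraints $y_c\to(l_1\vee l_2)$ and $z\to(y_c\vee l_3)$, and also $w\to z$ for every variable $w\ne z$. The zero assignment is a solution, and it is the only one exactly when the formula is unsatisfiable.

Rename the variables $x_1,\dots,x_d$, where $d\ge3$, and number the constraints $0,\dots,M-1$. After adding dummy arguments, constraint $q$ reads
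$$(x_{i(q,0)},x_{i(q,1)},x_{i(q,2)})\in C_q,$$
where $i(q,0)>i(q,1)>i(q,2)$ and $000\in C_q\subseteq\{0,1\}^3$.

*Construction.* Put $N=3Md+4$. The set $X$ is a disjoint union of *cells*, one for each *column* $0,\dots,4$ and each *level* $1,\dots,N$.

* For $0\le r<3M$ and $1\le i\le d$, the cell $V(r,i)$ in column $r\bmod 3$ and level $rd+i$ is a copy of $\{0,1\}$.
* For $0\le q<M$, the cell $K(q)$ in column $3$ and level $3(q+1)d+2$ is a copy of $\{0,1\}^3$.
* All other cells are singletons. The one in column $4$ and level $3(q+1)d+4$ is called $Z(q)$.

Some pairs of cells are joined by *links*. Each link carries relations $E\subseteq F$ from its first cell to its second.

* *Copy links* $V(r,i)\to V(r+1,i)$ have $E=F=\{(0,0),(1,1)\}$.
* *Reading links* $V(3q+j,i(q,j))\to K(q)$, for $j=0,1,2$, have $E=F=\{(b,y):y_j=b\}$.
* *Test links* $K(q)\to Z(q)$ have $E=\{000\}\times Z(q)$ and $F=C_q\times Z(q)$.

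Every link rises at least two levels. Let $\le_P$ be generated by the relations $E$ and by placing each cell entirely below the next cell in its column. Define $\le_Q$ in the same way from the relations $F$. Conditions (1) and (2) hold, since the columns split into $2,2,2,8,1$ chains.

*No link can be bypassed.* Consider the digraph on cells formed by the links and the steps up a column. We claim that each link is the only path between its ends. Note that a path never returns from columns $3,4$ to an earlier column.

A path between the ends of a copy link must use a copy link. That already accounts for all $d$ levels.

A path from $K(q)$ to $Z(q)$ must use a test link, and the levels force it to be that of $q$.

A path from $V(3q+j,i(q,j))$ to $K(q)$ must use a reading link. The levels force that link to start at $V(3q+j',i(q,j'))$ for some $j'\ge j$. If $j'>j$, reaching this cell takes at least $j'-j$ copy links. This is impossible, because the difference in levels is
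$$(j'-j)d+i(q,j')-i(q,j)<(j'-j)d.$$

The claim follows. Therefore $\le_Q$ induces exactly $F$ between the ends of a link.

*Cells are preserved.* Let $f:P\to Q$ be an order-preserving bijection. Every element lies on a $P$-chain of $N$ elements, and levels increase strictly along $Q$-chains. So $f$ preserves levels. For the same reason, an order-reversing bijection would map level $1$ onto level $N$. These levels have $6$ and $5$ elements, which proves (3).

Elements on consecutive levels are comparable, in either order, exactly when they share a column. So $f$ maps each column into a column. For $j\le2$, column $j$ is the only one whose cell on level $jd+1$ is not a singleton. Column $3$ is the only one with a cell of size $8$. Hence $f$ maps columns $0,\dots,3$, and then also column $4$, onto themselves. Thus $f$ permutes each cell.

*Solutions.* A map that permutes each cell is order-preserving exactly when it sends $E$ into $F$ at every link. For the copy links, this says that there is an assignment $\alpha\in\{0,1\}^d$ such that $f$ adds $\alpha_i$ modulo $2$ on every $V(r,i)$. For the reading links, it then says that $f$ acts on $K(q)$ as translation by $(\alpha_{i(q,0)},\alpha_{i(q,1)},\alpha_{i(q,2)})$. For the test links, it says that this vector lies in $C_q$.

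So the order-preserving bijections correspond bijectively to the solutions, and the identity corresponds to zero. ∎

Fix $\mathbf S$ as in Lemma 1, and let $P,Q$ be as in Lemma 2. The order-preserving maps $P\to(S,\le)$ form a subalgebra $\mathbf C$ of $\mathbf S^X$. On a chain, each fibre of such a map is an interval. Hence there are at most $(|X|+1)^{2|S|}$ possible restrictions to each of the $15$ chains, and
$$|C|\le(|X|+1)^{30|S|}.$$
By listing these candidates we can compute the tables of $\mathbf C$ in polynomial time.

Let $D$ be the set of up-sets of $Q$, identified with their characteristic functions $X\to\{0,1\}$. Then $D\subseteq C$. Let $\bar a$ list the members of $D$ and the constant maps $\hat c$ for $c\in S$, and put $\mathbf B=\mathrm{Sg}(\bar a)$.

**Lemma 3.** *For every embedding $h:\mathbf B\to\mathbf C$ there are $\sigma\in\mathrm{Aut}\,\mathbf S$ and an order-preserving bijection $f:P\to Q$ such that $h(u)=\sigma\circ u\circ f$ for every entry $u$ of $\bar a$.*

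*Proof.* Since $B$ contains the constant maps, polynomials of $\mathbf S$ act coordinatewise as polynomials of $\mathbf B$. For $u,v\in D$ we have $e(u)=u$ and $u\sqcap v=u\cap v$.

For $p\in X$ put $h_p(u)=h(u)(p)$ and $\sigma_p(c)=h_p(\hat c)$. Each $\sigma_p$ is an endomorphism of $\mathbf S$. Let $X'$ be the set of $p$ for which it is an automorphism.

If $p\notin X'$, then $\ker\sigma_p\supseteq\mu$, so $h_p(\hat0)=h_p(\hat1)$. Thus $h_p$ identifies $u=u\sqcap\hat1$ with $\hat0=u\sqcap\hat0$ for all $u\in D$. That is, $h_p$ is constant on $D$.

If $p\in X'$, then $g_p=\sigma_p^{-1}h_p$ sends each $\hat c$ to $c$, so it commutes with polynomials. For $u\in D$ this gives $g_p(u)=e(g_p(u))$ and
$$g_p(u)=g_p(u)\sqcap1\ \equiv_\mu\ g_p(u)\sqcap0=g_p(\hat0)=0.$$
Hence $g_p(u)\in\{0,1\}$.

It follows that the map $\Phi(u)=\{p\in X':g_p(u)=1\}$ is injective on $D$ and preserves intersections. In particular it preserves strict inclusions. Every up-set belongs to a chain of up-sets with one member of each size $0,\dots,|X|$. Therefore $X'=X$ and $|\Phi(u)|=|u|$ for all $u\in D$. Moreover,
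$$|\Phi(u\cup v)|=|u|+|v|-|u\cap v|=|\Phi(u)\cup\Phi(v)|,$$
so $\Phi$ preserves unions too.

For $p\in X$, let $w$ be the least up-set with $p\in\Phi(w)$. It is a nonempty union of principal up-sets. As $\Phi$ preserves unions, minimality gives $w={\uparrow}f(p)$ for some $f(p)\in X$. Thus $\Phi(u)=f^{-1}(u)$ for all $u\in D$. The map $f$ is onto, because $\Phi({\uparrow}q)\ne\Phi({\uparrow}q\setminus\{q\})$ for each $q$. So $f$ is a bijection, and
$$h(u)(p)=\sigma_p(u(f(p)))$$
for every entry $u$ of $\bar a$.

Let $p<_Pp'$. Since $h(\hat c)$ is order-preserving, $\sigma_p(c)\le\sigma_{p'}(c)$ for all $c$. The permutation $\sigma_{p'}\sigma_p^{-1}$ therefore moves every element weakly upwards. Following its cycles shows that it is the identity. As $P$ is connected, all $\sigma_p$ equal one automorphism $\sigma$.

Again let $p<_Pp'$. If $f(p)\not\le_Qf(p')$, monotonicity of $h({\uparrow}f(p))$ gives $\sigma(1)\le\sigma(0)$. If $f(p')\not\le_Qf(p)$, we obtain $\sigma(0)\le\sigma(1)$ in the same way. At least one of these two conclusions is false, and neither depends on $p,p'$. So $f$ is order-preserving or order-reversing, and Lemma 2(3) excludes the latter. ∎

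**Theorem 3.** *Let $\mathcal K$ be a variety or pseudovariety containing a finite algebra with a prime quotient of type **4** or **5**. Then QfDefAlg[$\mathcal K$] is coNP-complete. This holds even for targets with at most $|\mathrm{Aut}\,\mathbf S|$ tuples, where $\mathbf S$ is the fixed algebra supplied by Lemma 1.*

*Proof.* Map $(P,Q)$ to the algebra $\mathbf C\in\mathcal K$ and the target
$$R=\{\sigma\circ\bar a:\sigma\in\mathrm{Aut}\,\mathbf S\}\cap C^k,$$
where $k$ is the length of $\bar a$ and composition is taken entrywise. For any $\sigma\in\mathrm{Aut}\,\mathbf S$ and any permutation $f$ of $X$, the map $u\mapsto\sigma\circ u\circ f$ is an automorphism of $\mathbf S^X$. In particular, every tuple in $R$ is the image of $\bar a$ under an embedding $\mathbf B\to\mathbf C$.

If the identity is the only order-preserving bijection $P\to Q$, Lemma 3 shows that $R$ contains all such images. By Theorem 1, $R$ is qf-definable.

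If $f$ is another order-preserving bijection, then $\bar a\circ f\in C^k$ is such an image. It does not lie in $R$. Indeed, if $\bar a\circ f=\sigma\circ\bar a$, the constant entries give $\sigma=\mathrm{id}$. Then $f=\mathrm{id}$, because up-sets separate points. So $R$ is not qf-definable. Lemma 2 finishes the proof. ∎

**Corollary 1.** *The problem is coNP-complete for semilattices and for each nontrivial variety of lattices, even when $|R|=1$. It is also coNP-complete for every locally finite variety that satisfies a nontrivial idempotent Maltsev condition and is not $m$-permutable for any $m$.*

*Proof.* The two-element semilattice and lattice have types **5** and **4**, and no nontrivial automorphisms. The second statement follows from Theorems 2(1) and 3. ∎

## 4 Computing QfDefAlg over lattice-based varieties

Call a variety *lattice-based* if two fixed binary terms $\wedge,\vee$ define a lattice on each member.

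**Theorem 4.** *Let $\mathcal V$ be a lattice-based variety generated by a finite algebra. If $\mathcal V$ is $m$-permutable for some $m$, then QfDefAlg[$\mathcal V$] is decidable in time $2^{(\log n)^{O(1)}}\ell^{O(1)}$, with constants depending on $\mathcal V$. Otherwise it is coNP-complete.*

### 4.1 Breakdown of the algorithm

For a finite $\mathbf B\in\mathcal V$, let $\bot$ be its least element and $J(\mathbf B)$ its set of join-irreducible elements, excluding $\bot$. The algorithm enumerates images of generators, as in Tarjan's test for group isomorphism [18].

1. For each $\bar a\in R$, compute $\mathbf B=\mathrm{Sg}(\bar a)$ and $J(\mathbf B)$.
2. For each map $J(\mathbf B)\cup\{\bot\}\to A$, test whether it extends to an embedding $h:\mathbf B\to\mathbf A$. If it does and $h(\bar a)\notin R$, return False.
3. If no test returned False, return True.

Every element of $B$ is a join of elements of $J(\mathbf B)\cup\{\bot\}$. So each map has at most one extension, and each test takes polynomial time. Correctness follows from Theorem 1. What needs proof is that $m$-permutability makes $J(\mathbf B)$ small.

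### 4.2 Proof of the running time

Assume that $\mathcal V$ is $m$-permutable. It is congruence distributive, so by Jónsson's lemma [5] its subdirectly irreducible members form a finite set $\mathcal S$, up to isomorphism. Let $s$ bound their sizes.

We first bound the length of certain chains. Kazda [17] also combines Ramsey's theorem with $m$-permutability, in the setting of constraint satisfaction.

**Lemma 4.** *There is a constant $H$ with the following property. If $f_i:\mathbf B\to\mathbf S_i\in\mathcal S$ are homomorphisms, $Z_i\subseteq S_i$, and*
$$f_1^{-1}(Z_1)\subsetneq\dots\subsetneq f_t^{-1}(Z_t),$$
*then $t\le H$.*

*Proof.* Suppose $t$ is large enough in terms of $\mathcal S$. By the pigeonhole principle and Ramsey's theorem, we can pass to a subsequence of length $2s+2$ on which $(\mathbf S_i,Z_i)$ is a constant pair $(\mathbf S,Z)$ and the relation
$$\rho=\{(f_i(x),f_j(x)):x\in B\}$$
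is the same for all $i<j$. This relation is compatible. Since the preimages increase, $(u,v)\in\rho$ and $u\in Z$ imply $v\in Z$.

Choose $x\in f_{s+2}^{-1}(Z)\setminus f_{s+1}^{-1}(Z)$. Some $c\notin Z$ occurs twice among $f_1(x),\dots,f_{s+1}(x)$, and some $d\in Z$ occurs twice among the remaining values. Hence $(c,c),(c,d),(d,d)\in\rho$.

The set $T=\{u:(u,u)\in\rho\}$ is a subuniverse, and $\rho\cap T^2$ is reflexive and compatible on it. By Theorem 2(2), there is a $\rho$-path from $d$ to $c$. But no $\rho$-path leaves $Z$, a contradiction. ∎

The sets $D(j)$ in the next proof play the role of the join dependency relation of lattice theory [9].

**Lemma 5.** *There is a constant $c$ such that $|J(\mathbf B)|\le(2+\log_2|B|)^c$ for every finite $\mathbf B\in\mathcal V$.*

*Proof.* Write $J=J(\mathbf B)$. For $j\in J$ with lower cover $j_*$, choose a surjective homomorphism $f_j:\mathbf B\to\mathbf S_j\in\mathcal S$ that separates $j$ from $j_*$. If $j\not\le x$, then $j\wedge x\le j_*$, so $f_j(j)\wedge f_j(x)<f_j(j)$. Therefore
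$$j\le x\iff f_j(j)\le f_j(x).\tag{1}$$
Thus ${\uparrow}j$ is a preimage under $f_j$. By Lemma 4, chains in $J$ have at most $H$ elements.

For $b\in S_j$ let $u_j(b)$ be the least $x\in B$ with $f_j(x)\ge b$. Surjectivity gives $f_j(u_j(b))=b$. If $b$ is join-irreducible, so is $u_j(b)$. Indeed, $u_j(b)\ne\bot$, and $u_j(b)=x\vee y$ implies, say, $b=f_j(x)$, whence $u_j(b)\le x$. So
$$D(j)=\{u_j(b):b\in J(\mathbf S_j)\}$$
is a subset of $J$ with at most $s$ elements. For every $W\subseteq B$ we have
$$j\le\bigvee W\ \Longrightarrow\ j\le\bigvee\{d\in D(j):d\le w\text{ for some }w\in W\}.\tag{2}$$
To see this, note that $f_j(w)$ is the join of the join-irreducibles $b\le f_j(w)$, and $u_j(b)\le w$ for each of them. Hence the image under $f_j$ of the join on the right is at least $f_j(\bigvee W)$, and (1) applies.

Put $J_0=\emptyset$. Let $Y_t$ be the set of minimal elements of $J\setminus J_{t-1}$, and let $J_t=J_{t-1}\cup Y_t$. Then $J_H=J$. Label each $j\in Y_t$ by the pair
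$$\bigl(D(j)\cap J_{t-1},\ \{d\in D(j)\cap J_{t-1}:d<j\}\bigr).$$
There are at most $2^s(|J_{t-1}|+1)^s$ labels.

On a largest class of equally labelled elements, draw an arc $j\to j'$ when $j'\in D(j)\setminus\{j\}$. Out-degrees are at most $s$. So every subgraph of the underlying graph has a vertex of degree at most $2s$, and the graph is $(2s+1)$-colourable. A largest colour class $Y$ contains no arcs and satisfies
$$|Y_t|\le(2s+1)\,2^s(|J_{t-1}|+1)^s\,|Y|.$$

We claim that $j\not\le\bigvee(Y\setminus\{j\})$ for every $j\in Y$. Let $d\in D(j)$ satisfy $d\le j'$ for some $j'\in Y\setminus\{j\}$. As $Y$ contains no arcs, $d<j'$, so $d\in J_{t-1}$. Since $j$ and $j'$ have the same label, $d\in D(j')$ and then $d<j$. All such $d$ therefore lie below $j_*$, and (2) proves the claim.

By the claim, distinct subsets of $Y$ have distinct joins. So $|Y|\le\log_2|B|$, and
$$|J_t|\le|J_{t-1}|+(2s+1)\,2^s(|J_{t-1}|+1)^s\log_2|B|.$$
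Applying this $H$ times bounds $|J|$ by a fixed polynomial in $\log_2|B|$. ∎

*Proof of Theorem 4.* If $\mathcal V$ is $m$-permutable, Lemma 5 shows that the algorithm tries $2^{(\log n)^{O(1)}}$ maps for each tuple of $R$. Otherwise Corollary 1 applies, since $\mathcal V$ is locally finite and has a majority term. ∎

For example, finitely generated varieties of Heyting algebras, MV-algebras and modal algebras are permutable, so they fall on the quasipolynomial side. The varieties of Kleene and De Morgan algebras fall on the hard side. Both contain the three-element Kleene algebra, which has the compatible partial order with $\frac12$ below both $0$ and $1$, so Theorem 2(2) rules out $m$-permutability.

The upper bound needs the hypothesis of finite generation, unless coNP has quasipolynomial algorithms. Adding the ternary discriminator to each finite distributive lattice changes neither its subalgebras nor their embeddings. The resulting algebras generate a permutable lattice-based variety, for which the problem is coNP-complete by Corollary 1.

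## 5 Computing QfDefAlg over semigroups

A *rectangular group* is a product $I\times G\times\Lambda$ of a left zero semigroup, a group and a right zero semigroup. It is a *left group* if $|\Lambda|=1$ and a *right group* if $|I|=1$. A semigroup is *null* if all its products are equal.

A semigroup $S$ is an *inflation* of a subsemigroup $K$ if there is a map $\pi:S\to K$ that fixes $K$ and satisfies $xy=\pi(x)\pi(y)$. We call $x\notin K$ an *extra element over* $\pi(x)$. An inflation embeds in the product of $K$ and the null semigroup $S/K$. Finally, $x^\omega$ denotes the idempotent power of $x$.

Consider the following condition on a pseudovariety $\mathcal K$ of semigroups.

> $(*)$ The members of $\mathcal K$ are all rectangular groups, or all inflations of left groups, or all inflations of right groups.

**Theorem 5.** *Let $\mathcal K$ be a pseudovariety of semigroups.*

1. *If $(*)$ fails, QfDefAlg[$\mathcal K$] is coNP-complete, even when $|R|=1$.*
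2. *If $(*)$ holds, the problem is decidable in time $n^{O(\log n)}\ell^{O(1)}$.*
3. *The problem is in P if $(*)$ holds and $\mathcal K$ contains no nontrivial group. It is also in P if $\mathcal K$ consists of rectangular groups whose subgroups are abelian.*
4. *Assume ETH. If $\mathcal K$ contains a nontrivial group and a two-element null semigroup, the problem is not decidable in time $n^{o(\log n)}\ell^{O(1)}$.*

### 5.1 The hard cases

Let $\Gamma$ be a bipartite graph with sides $I,\Lambda$, and let $\Delta$ be a connected component with sides $I_0,\Lambda_0$. A *copy* is an injective graph homomorphism $\Delta\to\Gamma$.

**Lemma 6.** *It is coNP-hard to decide whether the inclusion is the only copy. This holds even when all degrees in $\Gamma$ are between $1$ and $5$, both $I_0$ and $\Lambda_0$ have more than $20$ elements, and every copy preserves sides and non-edges.*

*Proof.* Hamiltonicity of cubic graphs is NP-complete [10]. Take a cubic graph $U$ with $t\ge20$ vertices, and fix a vertex $v$. Form $U^+$ by adding a vertex $v'$ adjacent to the three neighbours of $v$, a leaf attached to $v'$, and two paths of lengths $1$ and $2$ hanging from $v$.

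Let $T$ be the tree formed by paths of lengths $1$, $2$ and $t+1$ with a common end, its centre. Both $T$ and $U^+$ have $t+5$ vertices, and $T$ has no nontrivial automorphism. Every spanning tree of $U^+$ has degree at least $3$ at $v$. So one is isomorphic to $T$ exactly when some path starts at $v$, visits all of $U$, and ends with $v'$ and its leaf. This happens exactly when $U$ is Hamiltonian.

Let $\Gamma$ be the incidence graph of $T\sqcup U^+$, with vertices on side $I$ and edges on side $\Lambda$. Let $\Delta$ be the component coming from $T$. Elements of $\Lambda$ have degree $2$, so a copy sends the centre into $I$. By connectedness it preserves sides. It maps the two neighbours of each $\lambda\in\Lambda_0$ onto the two neighbours of its image, so it preserves non-edges. Copies thus correspond to injective homomorphisms $T\to T\sqcup U^+$, and there is a second one exactly when $U$ is Hamiltonian. ∎

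For such a graph let $V=I\cup\Lambda$, and let $\varepsilon(u,v)\in\{0,1\}$ indicate adjacency. We define four semigroups, each with a tuple $\bar a$.

* $S_1(\Gamma)=V\cup\{e,0\}$. Put $uv=e$ for adjacent $u,v\in V$, and let all other products be $0$. The tuple lists the vertices of $\Delta$.
* $S_2(\Gamma)=V\cup(V\times\{0,1\})$. The pairs are left zeros, and $u\cdot v=u\cdot(v,b)=(u,\varepsilon(u,v))$ for $u,v\in V$. Here $(xy)z=xy=x(yz)$. The tuple lists the vertices of $\Delta$.
* $S_3(\Gamma)$ is the inflation of the rectangular band $I\times\Lambda$ with one extra element over each edge $(i,\lambda)$. The tuple lists the extra elements over the edges of $\Delta$.
* For a prime $p$, $S_4^p(\Gamma)=I\times\mathbb Z_p\times\Lambda$ with
$$(i,a,\lambda)(j,b,\nu)=(i,\ a+\varepsilon(j,\lambda)+b,\ \nu).$$
Its idempotents are $e_{i\lambda}=(i,-\varepsilon(i,\lambda),\lambda)$. The tuple lists those with $i\in I_0$ and $\lambda\in\Lambda_0$.

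**Lemma 7.** *In each of these semigroups, $\{\bar a\}$ is qf-definable if and only if the inclusion is the only copy.*

*Proof.* A copy $f$ preserves sides, edges and non-edges. Renaming vertices by $f$ therefore gives an embedding of $\mathrm{Sg}(\bar a)$, which fixes $\bar a$ only if $f$ is the inclusion. By Theorem 1, it remains to show that every embedding $h$ acts on $\bar a$ through a copy.

In $S_1$, adjacency of vertices is defined by $xy\ne xx$. In $S_2$, it is defined by the conjunction of $xy\ne xx$ and $yx\ne yy$. Since $\Delta$ has no isolated vertices, $h$ restricts to a copy in both cases.

In $S_3$ and $S_4^p$, two idempotents $x,y$ share their first coordinate exactly when $xy=y$, and their last coordinate exactly when $xy=x$. In both cases $\mathrm{Sg}(\bar a)$ contains all idempotents indexed by $I_0\times\Lambda_0$. So $h$ acts on their indices through an injective, side-preserving map $f:I_0\cup\Lambda_0\to V$. We must show that $f$ preserves each edge $(i,\lambda)$ of $\Delta$.

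In $S_3$, the extra element over $(i,\lambda)$ goes to a non-idempotent whose square is $(fi,f\lambda)$. So this pair is an edge, and the image is the extra element over it.

In $S_4^p$, the equation $e_{i\lambda}e_{j\nu}=e_{i\nu}$ holds exactly when
$$\varepsilon(i,\lambda)-\varepsilon(j,\lambda)+\varepsilon(j,\nu)-\varepsilon(i,\nu)=0\quad\text{in }\mathbb Z_p.$$
Choose $j\in I_0$ with $\varepsilon(j,\lambda)=\varepsilon(fj,f\lambda)=0$, which excludes at most $10$ values. Then choose $\nu\in\Lambda_0$ so that $\nu$ is adjacent to neither $i$ nor $j$, and $f\nu$ to neither $fi$ nor $fj$. This excludes at most $20$ values. The equation fails for $i,j,\lambda,\nu$, hence also for their images. Therefore $\varepsilon(fi,f\lambda)=1$. ∎

The next lemma assembles classical structure theory, for which we claim no novelty.

**Lemma 8.** *If $(*)$ fails, then $\mathcal K$ contains a two-element semilattice, or it contains all members of one of the families $S_1(\Gamma)$, $S_2(\Gamma)$, $S_2(\Gamma)^{\mathrm{op}}$, $S_3(\Gamma)$, or $S_4^p(\Gamma)$ for a fixed $p$.*

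*Proof.* Assume that $\mathcal K$ contains no two-element semilattice and none of these families. Let $S\in\mathcal K$, and let $K$ be its minimal ideal, which is completely simple.

*Step 1: $S^2=K$.* If $e$ is idempotent and $x\in K$, then $\{e,(exe)^\omega\}$ is a semilattice. So $e=(exe)^\omega\in K$. The finite semigroup $S/K$ thus has no nonzero idempotent, and is nilpotent. If $S^2\not\subseteq K$, it follows that $T=S/(K\cup S^3)$ has elements with $ab\ne0$, while $T^3=\{0\}$. In particular $a\notin T^2$.

Let $u=v$ be an identity of $T$. If $u$ is a letter $x$, substituting $a$ for $x$ and $0$ for the other letters shows that $v$ is $x$. If $u$ is $xy$ with $x\ne y$, substituting $a,b$ for $x,y$ and $0$ elsewhere shows that $v$ is one of $xy,yx,xx,yy$. The identity $xy=xx$ would give $ab=aa=a0=0$, and $xy=yy$ fails similarly. So $v$ is $xy$ or $yx$.

If neither side has one of these two forms, both sides are identically $0$ in $S_1(\Gamma)$. As $S_1(\Gamma)$ is commutative, it satisfies all identities of $T$. Hence it lies in $\mathcal K$ for every $\Gamma$, a contradiction.

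*Step 2: $S$ is an inflation of $K$.* For $x,y\in K$ write $x\mathrel{\mathcal R}y$ if $xK=yK$. This relation is preserved by left multiplication, and $xz\mathrel{\mathcal R}x$ for all $x\in K$ and $z\in S$. Collapsing each $\mathcal R$-class of $K$ therefore gives a quotient $T$ of $S$ in which every product is a left zero.

Suppose $ab\ne aa$ in $T$. Then $a$ is not a product. We show that two words of length at most $2$ that agree on $T$ are identical. Substituting $a$ for all letters shows that they have the same length. Substituting $ab$ for one letter and $aa$ for the others shows that they have the same first letter. If they were $xy$ and $xz$ with $y\ne z$ and, say, $y\ne x$, then substituting $b$ for $y$ and $a$ elsewhere would give $ab=aa$.

Both $T$ and $S_2(\Gamma)$ satisfy $xyz=xy$, so $S_2(\Gamma)$ satisfies all identities of $T$. This is again a contradiction.

Hence $ab\mathrel{\mathcal R}aa$ for all $a,b\in S$. In particular $a^\omega$ is an idempotent in the $\mathcal R$-class of $ab$, so $a^\omega ab=ab$. Dually, $ab\,b^\omega=ab$. The map $\pi(a)=a^{\omega+1}$ fixes $K$ and satisfies $\pi(a)\pi(b)=ab$.

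*Step 3: $K$ is a rectangular group.* Otherwise a normalized Rees matrix of $K$ has an entry $g\ne1$. Restrict to $\langle g\rangle$ and to the $2\times2$ submatrix formed by this entry and the normalized row and column. Then map $\langle g\rangle$ onto some $\mathbb Z_p$. We find in $\mathcal K$ the semigroup $T=\{0,1\}\times\mathbb Z_p\times\{0,1\}$ with
$$(i,a,\lambda)(j,b,\nu)=(i,\ a+j\lambda+b,\ \nu).$$

Let $E$ be the set of edges $e=(i_e,\lambda_e)$ of $\Gamma$, and let brackets denote truth values. The elements
$$\bigl([i=i_e],\,a_e,\,[\lambda=\lambda_e]\bigr)_{e\in E}\qquad(i\in I,\ \lambda\in\Lambda,\ a\in\mathbb Z_p^E)$$
form a subsemigroup of $T^E$. Each determines its $i$ and $\lambda$, since no vertex is isolated. Sending it to $(i,\sum_ea_e,\lambda)$ is a homomorphism onto $S_4^p(\Gamma)$, because $\sum_e[j=i_e][\lambda=\lambda_e]=\varepsilon(j,\lambda)$. This contradicts our assumption.

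*Step 4.* Every member of $\mathcal K$ is now an inflation of a rectangular group. If $\mathcal K$ contained the two-element null, left zero and right zero semigroups, it would contain all finite semigroups of these three kinds, and hence every $S_3(\Gamma)$. So one of the three is missing.

If the null semigroup is missing, then $S=K$ for all members. If the right zero semigroup is missing, $K$ is always a left group. If the left zero semigroup is missing, $K$ is always a right group. Thus $(*)$ holds. ∎

*Proof of Theorem 5(1).* If $\mathcal K$ contains a two-element semilattice, apply Theorem 3. Otherwise combine Lemmas 6, 7 and 8. All the semigroups involved are computable from $\Gamma$ in polynomial time, and passing to the opposite semigroup does not affect definability. ∎

### 5.2 Breakdown of the algorithm

An *extension query* consists of $\bar a\in R$ and a sequence $b_1,\dots,b_j$ with $j\le k$. It asks whether some embedding of $\mathrm{Sg}(\bar a)$ into the input algebra sends $a_i$ to $b_i$ for all $i\le j$.

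The algorithm is a standard prefix search. It considers the sequences $b_1,\dots,b_j$ that are not prefixes of tuples in $R$, although $b_1,\dots,b_{j-1}$ is such a prefix. It asks the query for each of them and each $\bar a\in R$, and returns False exactly when some answer is positive.

There are at most $kn|R|^2$ queries. For nonempty $R$, a tuple lies outside $R$ exactly when it begins with one of these sequences. So the algorithm is sound and complete by Theorem 1.

*Proof of Theorem 5(2).* We answer a query for $B=\mathrm{Sg}(\bar a)$ in a semigroup $S$. The decompositions used below can be read from the table in polynomial time.

Suppose first that $S=I\times G\times\Lambda$. Let $I_0,G_0,\Lambda_0$ be the projections of $B$. Taking powers and products shows that $B$ contains $I_0\times\{1\}\times\Lambda_0$, and hence $B=I_0\times G_0\times\Lambda_0$. An embedding acts on these idempotents through injections $I_0\to I$ and $\Lambda_0\to\Lambda$. Its middle coordinate sends idempotents to $1$, so it factors through $G_0$. Thus the embeddings are exactly the products of two such injections and a group embedding $\varphi:G_0\to G$.

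The group $G_0$ has a generating set of size at most $\log_2n$, found greedily. So all $\varphi$ can be listed in time $n^{O(\log n)}$. For each, we check that it gives the prescribed middle coordinates, and that the prescribed outer coordinates define partial injections. Such partial injections always extend.

Suppose next that $S$ is an inflation of a left group $I\times G$. Since $\pi(x)=x^{\omega+1}$, the semigroup $B$ is an inflation of some $I_0\times G_0$, and embeddings commute with $\pi$. Being injective, they also preserve the property $x\ne\pi(x)$. An embedding therefore amounts to

* an injection $f:I_0\to I$;
* a group embedding $\varphi:G_0\to G$;
* for each $(i,g)\in I_0\times G_0$, an injection from the extra elements of $B$ over $(i,g)$ to those of $S$ over $(fi,\varphi g)$.

Fix $\varphi$. Call $(i,i')\in I_0\times I$ *admissible* if these data can be chosen on $B\cap\pi^{-1}(\{i\}\times G_0)$ with $fi=i'$, in agreement with the query. This is decided by inspecting the prescribed values and comparing numbers of extra elements. The choices for different $i$ interact only through injectivity of $f$. So a suitable embedding exists exactly when the admissible pairs contain a matching that covers $I_0$, which is decidable in polynomial time. Inflations of right groups are dual. ∎

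*Proof of Theorem 5(3).* If all subgroups are trivial, there is only one $\varphi$, and the algorithm above is polynomial.

For rectangular groups with abelian $G$ we count instead. One can test in polynomial time whether $\bar a\mapsto\bar b$ extends to an embedding of $\mathrm{Sg}(\bar a)$. By Theorem 1, $R$ is qf-definable exactly when, for each $\bar a\in R$, the number of such $\bar b\in R$ equals the total number of embeddings. The injections $I_0\to I$ and $\Lambda_0\to\Lambda$ are counted by falling factorials. The embeddings $G_0\to G$ can be counted one prime at a time.

Write the $p$-part of $G_0$ as $\bigoplus_i\mathbb Z_{p^{d_i}}$ with $d_1\ge d_2\ge\dots\ge1$, and put $G[r]=\{g:rg=0\}$. An embedding of it is a choice of $g_i\in G[p^{d_i}]$ such that the elements $p^{d_i-1}g_i$ are linearly independent over $\mathbb Z_p$. The span of the first $i-1$ of them has $p^{i-1}$ elements, all divisible by $p^{d_i-1}$. Hence the number of embeddings is
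$$\prod_i\Bigl(|G[p^{d_i}]|-p^{i-1}\,|G[p^{d_i-1}]|\Bigr),$$
which is computable from the tables in polynomial time. ∎

### 5.3 Optimality of the running time

ETH implies that $3$-colourability of graphs with $t$ vertices cannot be decided in time $2^{o(t)}$ [16]. We use the usual grouping reduction from colouring to clique [8, Chapter 14], and then code the clique instance in an inflated vector space.

*Proof of Theorem 5(4).* For some prime $p$, $\mathcal K$ contains all finite inflations of all groups $\mathbb Z_p^r$.

Pad a given graph to $t^2$ vertices, with $t\ge2$, and split it into $t$ blocks of size $t$. Let $\Omega$ be the $t$-partite graph whose $i$-th part consists of the proper $3$-colourings of block $i$. Two colourings of different blocks are adjacent if their union is proper. Add a separate clique $o_1,\dots,o_t$, with $o_i$ in part $i$. Then $\Omega$ has $M\le t3^t+t$ vertices, and it has a second $t$-clique exactly when the given graph is $3$-colourable.

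Let $d$ be least with $p^d>M^3$. Choose vectors $y_v\in\mathbb Z_p^d$ for $v\in\Omega$ one at a time, avoiding all values $y_u+y_{u'}-y_{u''}$ with $u,u',u''$ earlier vertices, not necessarily distinct. Then the $y_v$ are distinct, and $y_u+y_v$ determines the two-element set $\{u,v\}$.

For $v$ in part $i$ put $z_v=(e_i,y_v)\in\mathbb Z_p^t\times\mathbb Z_p^d$, where $e_i$ is the $i$-th unit vector. No $z_w$ equals a sum $z_u+z_v$, as one sees by adding the first $t$ coordinates.

Let $S$ be the inflation of $\mathbb Z_p^{t+d}$ with two extra elements over each $z_v$, and one over $z_u+z_v$ for each edge $uv$. Let $\bar a$ list the extra elements that come from the vertices and edges of the clique $o_1,\dots,o_t$. Then $\mathrm{Sg}(\bar a)$ consists of these elements and the span of the $z_{o_i}$.

An embedding of $\mathrm{Sg}(\bar a)$ sends the $z_{o_i}$ to distinct points with two extra elements, say $z_{v_i}$. For $i\ne j$ there must be an extra element over $z_{v_i}+z_{v_j}$, so the $v_i$ form a clique. Conversely, a $t$-clique meets each part once, so its vectors are linearly independent. Each ordered $t$-clique therefore yields exactly $2^t$ embeddings.

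Let $R$ consist of the $t!\,2^t$ images of $\bar a$ that come from orderings of $o_1,\dots,o_t$. By Theorem 1, $R$ is qf-definable exactly when the graph is not $3$-colourable. Here $n=2^{O(t)}$, and the instance has length and construction time $2^{O(t\log t)}$. An algorithm running in time $n^{o(\log n)}\ell^{O(1)}$ would decide $3$-colourability on $t^2$ vertices in time $2^{o(t^2)}$, contrary to ETH. ∎

## 6 Conclusions and future work

The coNP-completeness found in [6] occurs in every variety that admits type **4** or **5**, including distributive lattices and semilattices. For finitely generated lattice-based varieties and for semigroup pseudovarieties, each class is either coNP-complete or solvable in quasipolynomial time, and an algebraic condition tells which. The two cases are disjoint unless NP has quasipolynomial algorithms.

We have not completely separated polynomial from quasipolynomial time. For semigroups, assuming ETH, Theorem 5 does so except for pseudovarieties of rectangular groups that contain a nonabelian group. For lattice-based varieties, we do not know which of the $m$-permutable ones admit polynomial algorithms. It also remains open whether every finitely generated variety is either coNP-complete or solvable in quasipolynomial time. By Theorem 3, only varieties omitting types **4** and **5** need to be considered.
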